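# An efficient approximation scheme and polynomial-size LP-relaxations for two-dimensional staged knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-dimensional $k$-staged knapsack problem with arbitrary profits, limited demands and trimming. Let $n$ be the number of items, with copies counted separately, and let $L$ be the bit length of the largest input number. We show that a $(1-\varepsilon)$-approximate solution can be found in time $f(k,\varepsilon)(n+L)^{O(1)}$, with or without rotations, where the exponent depends on neither $k$ nor $\varepsilon$. Hence the two-staged problem, and the problem with any other fixed number of stages, has an efficient polynomial-time approximation scheme. For fixed $k$ and $\varepsilon$ and without rotations, we also construct a profit-independent linear programming (LP) relaxation, of size polynomial in $n+L$, whose bound is at most $1+\varepsilon$ times the optimal value. The scheme further implies that deciding whether $t$ items can be obtained by guillotine cuts, with no stage limit, is fixed-parameter tractable in $t$.

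**Keywords** Two-dimensional staged knapsack problem · Guillotine cuts · Efficient approximation scheme · Strip packing model · LP-relaxation

## 1 Introduction

In the two-dimensional $k$-staged knapsack problem ($k$-2DK), a plate of width $W$ and height $H$ is to be cut into items from a set $N=\{1,\dots,n\}$. Item $j$ has width $w_j\le W$, height $h_j\le H$ and profit $p_j$, all positive integers. An item type with demand $d$ is listed as $d$ items. The first stage divides the plate by horizontal edge-to-edge cuts, the second divides the resulting pieces by vertical cuts, and so on. After $k$ stages, each piece may be trimmed to one item. We seek the largest total profit, denoted by $z^*$. Items keep their orientation unless stated otherwise.

Staged cutting goes back to Gilmore and Gomory [9], and the case $k=2$ has been studied extensively through integer programming. Lodi and Monaci [15] proposed the level packing model, which has $O(n^2)$ variables. Kang et al. [12] compared a strengthened version of it (ML) with two models of exponential size, the strip packing model (PM) and the staged pattern model (SM). They proved
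$$z^*\le z_{\rm LP}^{\rm SM}\le z_{\rm LP}^{\rm PM}\le z_{\rm LP}^{\rm ML}\le 2z_{\rm LP}^{\rm PM}\le 4z_{\rm LP}^{\rm SM},$$
and drew attention to the trade-off between the quality of a bound and the effort of computing it. None of these bounds is always close to $z^*$ (see Example 1). This raises the question of how much it costs to get within $1+\varepsilon$ of $z^*$, in model size and in running time.

Earlier approximation results give partial answers. Caprara et al. [6] obtained a polynomial-time approximation scheme for $k=2$ when profits equal areas. Asymptotic schemes are known for staged bin packing [3, 5]. For the guillotine knapsack problem without a stage limit, Abed et al. [1] gave a quasi-polynomial scheme for unit profits and quasi-polynomially bounded sizes. Khan et al. [14] gave a pseudo-polynomial scheme for general profits. Its exponent depends on $\varepsilon$, and its solutions may use logarithmically many stages.

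A scheme is *efficient* (an EPTAS) if the exponent of its running time does not depend on $\varepsilon$. Jansen [11] found an EPTAS for the multiple knapsack problem, which covers the 2-2DK with items of equal height. Without the guillotine condition, the two-dimensional knapsack problem is W[1]-hard in the number of packed items, so it has no EPTAS unless FPT = W[1] [10]. We know of no earlier EPTAS for the $k$-2DK, even for $k=2$. The obstacle is that a plate with few strips may leave no room for rounding sizes, while guessing their exact sizes costs $n^{g(\varepsilon)}$ time.

With $L$ denoting the bit length of the largest input number, we prove the following.

- The $k$-2DK can be approximated within a factor $1-\varepsilon$ by a deterministic algorithm in time $f(k,\varepsilon)(n+L)^{O(1)}$, with or without rotations (Theorem 11). The exponent is an absolute constant. For $k\ge2$, a fully polynomial scheme would imply P = NP.
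- For fixed $k$ and $\varepsilon$, the $k$-2DK has an LP-relaxation of size polynomial in $n+L$ whose bound is at most $(1+\varepsilon)z^*$ for all nonnegative profit vectors simultaneously (Theorem 5).
- Deciding whether $t$ items can be obtained by guillotine cuts, in any number of stages, is fixed-parameter tractable in $t$ (Corollary 12). Thus the hardness result of [10] does not carry over to guillotine cutting.

Our scheme does not guess the sizes of all the main pieces together. It computes a list of candidate sub-patterns, called blocks, from restricted versions of PM, and then assembles a constant number of them. The key property is that, up to a small error in profit, the blocks can meet any given solution in only polylogarithmically many ways.

Several ingredients are borrowed. The assembly adapts Stockmeyer's observation [18] that lists of non-dominated shapes grow additively in slicing floorplans, and it uses branching in the style of representative families [16]. Proposition 2 uses the linear grouping of [8] and follows the approach of the bin packing schemes [3, 5]. The disjunction over long pieces in Theorem 5 follows the knapsack formulations of Bienstock [4] and Pritchard [17].

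Section 2 introduces patterns and the restricted models. Section 3 derives the LP-relaxation and the approximation scheme, followed by two examples. Section 4 concludes.

## 2 Patterns and restricted strip packing models

Let $n\ge 2$ and $0<\varepsilon<1$. Let $1/\delta$ be the smallest even integer that is at least $24k/\varepsilon$, and put $\alpha=(1+\delta)^{4k}\le2$. A *constant* is a computable function of $k$ and $\delta$, whereas exponents written $O(1)$ are absolute. Logarithms are binary, and $p(S)=\sum_{j\in S}p_j$.

### 2.1 Staged patterns

Each level $\ell\in\{1,\dots,k\}$ has an axis, which is vertical if $k-\ell$ is even and horizontal otherwise. When a level is understood, the *length* of an object is its extent along that axis, and its *breadth* is its other extent.

A *$0$-pattern* is a single rectangle or is empty. An *$\ell$-pattern* is a possibly empty row of $(\ell-1)$-patterns, called its *slices*, along the axis of level $\ell$. Its length is the sum of their lengths, and its breadth is the maximum of their breadths. Empty slices are always omitted. A row may have just one slice, so a pattern also belongs to every higher level. Concatenating two $\ell$-patterns gives an $\ell$-pattern $\pi\oplus_\ell\pi'$. Deleting or shrinking rectangles never increases the width or height of a pattern.

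A pattern is *over* a set $T$ if its rectangles are copies of members of $T$. We write $\nu_t(\pi)$ for the number of copies of $t$, and $|\pi|=\sum_t\nu_t(\pi)$. A pattern over $N$ may repeat items. Its *value* is $p(S(\pi))$, where $S(\pi)$ is the set of items occurring in it. Since repeated copies can be deleted, $z^*$ is the largest value of a $k$-pattern over $N$ that fits in the plate.

A *plan* is a rooted binary tree whose nodes carry levels in $\{0,\dots,k\}$. Inner nodes have positive levels, and no child has a higher level than its parent. Placing a pattern of the indicated level at each leaf, and applying $\oplus_\ell$ at each inner node of level $\ell$, produces a $k$-pattern. Its width and height are nondecreasing functions of the widths and heights at the leaves.

Let $G=\{\lceil(1+\delta)^i\rceil:i=0,1,\dots\}\cap[1,n^2]$. Every integer $\mu\in[1,n^2]$ can be rounded down to some $\bar\mu\in G$ with $\bar\mu\ge\mu/(1+\delta)$.

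All $0$-patterns are called *simple*. An $\ell$-pattern is *simple* if it consists of at most $2/\delta$ *runs*, where a run is $\mu\in G$ copies of one simple $(\ell-1)$-pattern. The number $M_\ell$ of simple $\ell$-patterns over $T$ satisfies $M_0=|T|+1$ and $M_\ell\le(1+|G|M_{\ell-1})^{2/\delta}$. Hence, for a constant $g$,
$$M_\ell\le\big((|T|+2)(2+\log n)\big)^{g}.\tag{1}$$

**Proposition 1** *Let $\pi$ be an $\ell$-pattern over $T$ with $|\pi|\le n$. There is a random simple $\ell$-pattern $\pi'$ over $T$, never wider or higher than $\pi$, such that*
$$(1-\delta)^\ell\nu_t(\pi)\le \mathbb E\,\nu_t(\pi')\le\nu_t(\pi),\qquad\forall t\in T.$$

*Proof* We use induction on $\ell$, the case $\ell=0$ being trivial. If $\pi$ has at most $2/\delta$ slices, apply the induction hypothesis to each of them.

Otherwise, order the slices by length, $s_1\ge s_2\ge\cdots$, and let $s=s_{2/\delta}$. Delete two of the first $2/\delta$ slices uniformly at random. Each of these slices survives with probability $1-\delta$, and a length of at least $2s$ is freed.

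Let $J$ index the slices after the first $2/\delta$. For $i\in J$, define
$$s_i'=\max\{s_i,s/n\},\qquad b=\sum_{j\in J}s_j',\qquad \mu_i=\lceil b/s_i'\rceil .$$
Then $\mu_i\le n^2$ and $\sum_{i\in J}1/\mu_i\le1$. With probability $1/\mu_i$, replace all slices in $J$ by $\bar\mu_i$ copies of slice $i$. With the remaining probability, delete them. The pattern does not grow, because
$$\bar\mu_is_i\le b+s_i'\le\sum_{j\in J}s_j+2s .$$
The expected number of copies of each original slice now lies in $[1-\delta,1]$. Finally, apply the induction hypothesis independently to each run, using the same outcome for all copies in the run. □

### 2.2 Restricted strip packing models

Consider patterns with nonnegative weights, and let each occurrence of a rectangle inherit the weight of its pattern. A collection of rectangles, called *cells*, *absorbs* these patterns if the weight of each occurrence can be distributed over cells in which it fits, with no cell receiving more than 1.

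We use the following result of Karmarkar and Karp [13]. For a one-dimensional bin packing instance, let LIN be the least total weight of feasible bin contents (multisets of lengths) that covers each length as often as it occurs. A polynomial-time algorithm packs the instance into $\mathrm{LIN}+O(\log^2(\mathrm{LIN}+2))$ bins. This number is at most $(1+\delta)\mathrm{LIN}$ plus a constant.

**Proposition 2** *For each $\ell\le k$, there is a constant $C_\ell$ with the following property. Weighted $\ell$-patterns of total weight $Y$, each fitting in a rectangle $F$, are absorbed by the cells of at most $(1+\delta)^{4\ell}Y+C_\ell$ patterns of level $\ell$, each fitting in $F$.*

*Proof* For $\ell=0$, take $\lceil Y\rceil$ cells equal to $F$. Now let $\ell\ge1$ and $Y>0$, and let $F$ have length $b$ and breadth $a$. Every slice inherits the weight of its pattern.

Call a slice *long* if its length exceeds $\delta b$, and *short* otherwise. The long slices have total weight at most $Y/\delta$. Sort them by nonincreasing length and divide them into at most $1/\delta^2$ consecutive groups of weight $\delta Y$. The last group may be lighter, and the weight of a slice may be split between groups. Group the short slices by the intervals $(\delta b(1+\delta)^{-i-1},\delta b(1+\delta)^{-i}]$, $i\ge0$, that contain their lengths.

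Let a nonempty group $\gamma$ have weight $Y_\gamma$ and largest length $\lambda_\gamma$. By induction, it is absorbed by the cells of at most $(1+\delta)^{4\ell-4}Y_\gamma+C_{\ell-1}$ patterns of level $\ell-1$, each of length at most $\lambda_\gamma$ and breadth at most $a$. It remains to pack these new slices into bins of length $b$.

We first cover every length $\lambda_\gamma$ to the extent $Y_\gamma$, using total weight at most $(1+3\delta)Y$. Start with the given patterns as bin contents. Hand the positions of each long group to the next long group, which is no heavier and no longer. Give the first long group its own bins, at cost $\delta Y$.

Next, increase each short slice to the length $\lambda_\gamma$ of its group. This overfills a bin by at most $\delta b$. Removing short slices of total length at most $2\delta b$ repairs the bin. Since $1/(2\delta)$ copies of a removed set fit in one bin, all removed sets can be covered at cost $2\delta Y$. This gives the claimed cover.

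One copy of every $\lambda_\gamma$ can be packed into $1/\delta^2+2$ bins in total. The new slices therefore satisfy
$$\mathrm{LIN}\le(1+\delta)^{4\ell-4}(1+3\delta)Y+C_{\ell-1}(1/\delta^2+2).$$
The result follows from [13], as $(1+\delta)(1+3\delta)\le(1+\delta)^4$. □

Put $C=\lceil 4\delta^{-1}\max_\ell C_\ell\rceil$. A *region type* $\tau=(\ell,s,T,a,b)$ consists of

- a level $\ell\ge1$ and a power of two $s\in[1,2\max\{W,H\}]$;
- a finite set $T$ of rectangles;
- the breadth $a$ of some simple $(\ell-1)$-pattern over $T$;
- a number $b=s\mu$ with $\mu\in G$.

Here lengths and breadths refer to level $\ell$. The *frame* of $\tau$ is the rectangle of length $\alpha b+Cs$ and breadth $a$.

The *columns* of $\tau$ are the nonempty simple $(\ell-1)$-patterns over $T$ of length at most $2s$ and breadth at most $a$. With one variable for each column, define
$$\mathcal Y_\tau=\Big\{y\ge0:\ \sum_\pi \operatorname{length}(\pi)\,y_\pi\le b,\ \ \sum_\pi|\pi|\,y_\pi\le n\Big\},\qquad \nu_t(y)=\sum_\pi\nu_t(\pi)y_\pi .$$
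For $\ell=k=2$, the first inequality is the height constraint of PM, restricted to low and simple strips.

**Proposition 3**

*(a) For every $y\in\mathcal Y_\tau$, some $\ell$-pattern that fits in the frame of $\tau$ has cells that absorb the columns weighted by $y$. For rational data, it can be computed in time bounded by a constant times a fixed polynomial in $n$, the number of columns and the encoding length.*

*(b) Let $\ell$, $s$ and $T$ be as above, and let $0<b^*\le ns$. Let $\rho$ be an $\ell$-pattern over $T$ with $|\rho|\le n$, breadth at most $a^*$, length at most $(1+\delta)b^*$, and slices of length at most $2s$. Then there are a type $\tau=(\ell,s,T,a,b)$ and a point $y\in\mathcal Y_\tau$ such that the frame has breadth at most $a^*$ and length at most $b^*+(C+2)s$, and*
$$\nu_t(y)\ge(1-7k\delta)\,\nu_t(\rho),\qquad\forall t\in T.$$

*Proof* (a) Group the columns by the length intervals $(2s(1+\delta)^{-i-1},2s(1+\delta)^{-i}]$. Apply Proposition 2 to each nonempty group, and put all resulting patterns in one row. In the notation of that proof, the row has length at most
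$$\sum_\gamma\lambda_\gamma\big((1+\delta)^{4\ell-4}Y_\gamma+C_{\ell-1}\big)\le(1+\delta)^{4\ell-3}b+4sC_{\ell-1}/\delta\le\alpha b+Cs.$$

For the computation, treat a run of $\mu$ equal slices as one entry with $\mu$ times the weight. A recursive call with $m$ entries passes at most $2m/\delta+1/\delta^2$ entries to its subcalls. The total number of entries is thus at most a constant times the number of columns. Every call has total weight at most $n$, by the second inequality in $\mathcal Y_\tau$. Each bin packing instance therefore has at most $2n$ pieces, plus a constant number for each group. This proves the time bound.

(b) Let $a$ be the largest breadth of a simple $(\ell-1)$-pattern over $T$ that does not exceed $a^*$. Let $\mu=\lceil b^*/(\alpha s)\rceil$ and $b=s\bar\mu$. Then
$$\frac{b^*}{\alpha(1+\delta)}\le b\qquad\text{and}\qquad\alpha b+Cs\le b^*+(C+2)s .$$
Apply Proposition 1 to each slice of $\rho$. Let $y_\pi$ be the expected number of slices that become $\pi$, divided by $\alpha(1+\delta)^2$. Then $y\in\mathcal Y_\tau$, and
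$$\nu_t(y)\ge(1-\delta)^{5k+2}\nu_t(\rho)\ge(1-7k\delta)\nu_t(\rho).\qquad\square$$

### 2.3 Decomposition of a solution

Define the constants
$$r=(2C+8)/\delta,\qquad q=4r^k,\qquad\eta=\delta/(3q^2).$$

**Proposition 4** *For any nonnegative profits, there is a solution of value at least $(1-k\delta)z^*$, without repeated items, that is produced by a plan with the following properties.*

1. *The leaves hold at most $r^k$ single items and at most $r^k$ nonempty patterns, called regions.*
2. *Each region $c$ has a level $\ell_c\ge1$, and the lengths of its slices are bounded by a power of two $s_c\in[1,2\max\{W,H\}]$.*
3. *The result still fits in the plate if every region $c$ is lengthened by $(C+4)s_c$.*

*Proof* Process an optimal pattern without repeated items from level $k$ downwards. A $0$-pattern becomes a leaf. If the current pattern has at most $r$ slices, process each of them.

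Otherwise, let $s'$ be the length of its $r$th longest slice. Among its $r$ longest slices, delete the $\delta r$ of least value and process the others. The slices outside the $r$ longest form a region $c$. Let $s_c$ be the power of two with $s'\le s_c<2s'$. The deleted slices have total length at least $\delta rs'\ge(C+4)s_c$. By induction on the level, no processed pattern exceeds its original width or height when the regions are lengthened.

The patterns processed at one level are disjoint, so each level loses a profit of at most $\delta z^*$. At most $r^{k-\ell}$ patterns are processed at level $\ell$, which gives the bounds in property 1. Writing each row as a sequence of binary concatenations gives the plan. □

## 3 Approximation of the optimal value

### 3.1 An LP-relaxation of polynomial size

Let $\mathcal P\subseteq[0,1]^n$ be the convex hull of the incidence vectors of the item sets that can be cut in $k$ stages.

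**Theorem 5** *For fixed $k$ and $\varepsilon$, and without rotations, one can construct from the sizes alone, in time polynomial in $n+L$, a linear system whose projection $\mathcal Q$ satisfies $\mathcal P\subseteq\mathcal Q\subseteq(1+\varepsilon)\mathcal P$.*

*Proof* A *layout* is a plan with at most $q$ leaves, each holding either an item or a region type of the leaf's level with $T=N$. We require that it fit in the plate when the types are represented by their frames. By (1), there are polynomially many layouts.

For each layout, consider the points $x\in[0,1]^n$ for which there are points $y^c\in\mathcal Y_c$, one for each type $c$ in the layout, such that
$$x_j\le\sum_c\nu_j(y^c)\quad\text{for every item $j$ that is not itself at a leaf.}$$
Let $\mathcal Q_0$ be the convex hull of all these polytopes. The convex hull of a union of polytopes has an extended formulation of size polynomial in the total size of their descriptions [2]. Hence $\mathcal Q_0$ has one of polynomial size.

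Let $x$ belong to the polytope of one layout. By Proposition 3(a), the frames can be divided into cells that admit a fractional matching covering each non-leaf item $j$ to the extent $x_j$. The bipartite matching polytope is integral, and each integral matching gives a solution together with the leaf items. Since $\mathcal P$ is down-closed, $x\in\mathcal P$. Thus $\mathcal Q_0\subseteq\mathcal P$.

Conversely, fix nonnegative profits and take the solution of Proposition 4. Apply Proposition 3(b) to each region, with $T=N$ and with $b^*$ and $a^*$ equal to its length and breadth. This gives a layout whose polytope contains a point of value at least $(1-7k\delta)(1-k\delta)z^*\ge(1-8k\delta)z^*$. As this holds for all nonnegative profits and $\mathcal Q_0$ is down-closed, $(1-8k\delta)\mathcal P\subseteq\mathcal Q_0$. We take $\mathcal Q=\mathcal Q_0/(1-8k\delta)$. □

The exponent in Theorem 5 depends on $k$ and $\varepsilon$. We next remove this dependence from the running time for a given profit vector.

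### 3.2 Candidate blocks

Call a quantity *tame* if it is at most $(2+\log n)^g$ for a constant $g$. Products of constantly many tame quantities are tame. Moreover, a tame quantity is at most a constant times $n$. It therefore suffices to obtain a running time of the form tame $\times\,(n+L)^{O(1)}$, which we call *efficient*.

Until the proof of Theorem 11, we assume that
$$z^*\le1,\quad\text{and every profit is an integer power of }1+\delta\text{ in }[\delta/(2n),1].\tag{2}$$
The bound $z^*\le 1$ is used only for the approximation guarantee.

A *scale* is a pair $\sigma=(\ell,s)$ as in the definition of a region type. There are $O(kL)$ scales. An item is *thin* for $\sigma$ if its length is at most $s/n$, and *regular* for $\sigma$ if its length lies in $(s/n,s]$. The *rounded length* of a regular item is the least number of the form $s(1+\delta)^{-i}$ that is at least its length.

Regular items with equal rounded length and equal profit form a *class*. Let $K$ be a tame upper bound on the number of classes of any scale. We treat a class whose items have profit $p$ as follows.

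1. Sort it by nondecreasing breadth and *keep* its first $\lfloor1/p\rfloor$ items, or all of them if there are fewer.
2. Put $d=\lfloor\eta/(Kp)\rfloor+1$. For each kept item whose position is a multiple of $d$, create a *slot*: a rectangle with the breadth and the rounded length of that item.

Let $R_\sigma$ be the set of kept items and $T_\sigma$ the set of slots, over all classes of $\sigma$. Then
$$p(R_\sigma)\le K,\qquad|T_\sigma|\le K^2/\eta.\tag{3}$$
An item is regular for at most $k(1+\log n)$ scales. Hence, for every $S\subseteq N$,
$$\big|\{\sigma:p(S\cap R_\sigma)>\eta\}\big|\le k(1+\log n)\,p(S)/\eta.\tag{4}$$

The *basic blocks* are the single items and the *stacks*. Given a scale $(\ell,s)$ and a number $a$, the corresponding stack is the $\ell$-pattern whose slices are all thin items of breadth at most $a$. Its length is at most $s$. Each scale has at most $n+1$ distinct stacks. By a *union of blocks* we mean the union of their item sets.

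**Proposition 6** *Given $S\subseteq N$ with $p(S)$ tame, one can efficiently compute a list $\mathcal Z_0(S)$ of tame size with the following property. For every union $X$ of at most $q$ basic blocks, the list contains a set $Z$ such that*
$$Z\subseteq S\cap X\qquad\text{and}\qquad p\big((S\cap X)\setminus Z\big)\le q\eta.\tag{5}$$

*Proof* It suffices to handle one block with error $\eta$, and then to take all unions of at most $q$ listed sets. For single items, list the empty set and the sets $\{j\}\subseteq S$ with $p_j>\eta$.

The item set of a stack has the form $\{j:w_j\le u,\ h_j\le v\}$. Sort $S$ by width. For each integer $i\ge0$, record the shortest prefix of profit at least $i\eta/2$, if one exists. At most $2p(S)/\eta+1$ prefixes are recorded, and every prefix contains a recorded one whose profit is smaller by less than $\eta/2$. Do the same for heights. Then list all intersections of a recorded width prefix with a recorded height prefix. □

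Two distinct scales are *adjacent* if $p(R_\sigma\cap R_{\sigma'})>\eta$. By (3) and (4), this graph has tame maximum degree.

A *cluster* $\Gamma$ is a sequence of at most $q$ region types whose scales induce a connected subgraph, where a type $c$ of scale $\sigma(c)$ must use the rectangle set $T_{\sigma(c)}$. By (1) and (3), each scale has a tame number of such types, each with a tame number of columns. Consequently, each scale occurs in a tame number of clusters.

Let $R_\Gamma=\bigcup_{c\in\Gamma}R_{\sigma(c)}$. For every cluster $\Gamma$ and every $Z\in\mathcal Z_0(R_\Gamma)$, we solve the restricted model
$$\begin{aligned}\mathrm{RM}(\Gamma,Z):\quad\text{maximize}\quad&\sum_{c,j,t}p_jx_{cjt}\\ \text{subject to}\quad&\sum_{c,t}x_{cjt}\le1,&&\forall j\in N,\\ &\sum_jx_{cjt}\le\nu_t(y^c),&&\forall c\in\Gamma,\ \forall t\in T_{\sigma(c)},\\ &y^c\in\mathcal Y_c,&&\forall c\in\Gamma,\\ &x\ge0.\end{aligned}$$
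The variable $x_{cjt}$ is present only if $j\in R_{\sigma(c)}\setminus Z$ and item $j$ fits in slot $t$.

Apply Proposition 3(a) to each $y^c$ of an optimal solution. Join item $j$ to a cell of $c$ if $j\in R_{\sigma(c)}\setminus Z$ and $j$ fits in the cell. Sending $x_{cjt}$ to the cells in the same proportions as the weight of slot $t$ gives a fractional matching. Hence a maximum-profit integral matching has profit at least the optimal value of $\mathrm{RM}(\Gamma,Z)$.

Put the matched items into their cells and delete the other cells. For each $c\in\Gamma$, this yields a pattern $B_c$, which we call an *LP block* of scale $\sigma(c)$. It fits in the frame of $c$, and $S(B_c)\subseteq R_{\sigma(c)}\setminus Z$. The blocks obtained from one model are disjoint.

Let $\mathcal B$ consist of all basic blocks and LP blocks of value at most 1. Each scale has a tame number of LP blocks, and $\mathcal B$ is computed efficiently. A *realization* of a plan is a pattern obtained by placing members of $\mathcal B$ of suitable levels at its leaves.

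**Proposition 7** *Some realization of a plan with at most $q$ leaves fits in the plate and has value at least $z^*-(8k+1)\delta$.*

*Proof* Start with the solution of Proposition 4. Let region $c$ have scale $\sigma(c)=(\ell_c,s_c)$, length $b_c^*$ and breadth $a_c^*$. Each of its items is thin or regular for $\sigma(c)$. Let $Q_c$ be the stack given by $\sigma(c)$ and $a^*_c$, which contains all thin items of the region. Let $X$ be the union of these stacks and the single items at the leaves.

*Step 1: passing to kept items.* Enlarge each regular item to its rounded length. This multiplies the length of each region, and of each of its slices, by at most $1+\delta$.

Suppose that a region uses a regular item of profit $p$ that is not kept in its class. The items currently used at all leaves have total profit at most 1, so at most $\lfloor1/p\rfloor$ of them have profit $p$. Some kept item of that class is therefore unused. Substitute it for the given item. This preserves the profit and the rounded length, and does not increase the breadth. Repeat until all regular items in all regions are kept items.

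*Step 2: passing to slots.* Remove the thin items from the regions. Suppose that region $c$ uses the items in positions $i_1<\dots<i_u$ of a class with parameter $d$. For $v\ge d$, the interval $[i_{v-d+1},i_v]$ contains a multiple of $d$. Replace the rectangle of item $i_v$ by the corresponding slot, which is no larger. Assign to this slot the item $i_{v-d+1}$, which fits in it. Delete the rectangles with $v<d$.

At most $d-1$ items of the class remain unassigned, and their profit is at most $\eta/K$. Each region thus loses at most $\eta$. Let $A_c\subseteq R_{\sigma(c)}$ be the set of items assigned in region $c$. These sets are disjoint, and their union $A$ satisfies
$$p(X\cup A)\ge z^*-k\delta-q\eta.\tag{6}$$

*Step 3: passing to blocks.* Region $c$ is now a pattern over $T_{\sigma(c)}$. Proposition 3(b), applied with $a_c^*$ and $b_c^*$, gives it a type and a point $y^c$. Partition the regions according to the components of the subgraph induced by their scales. Each part gives a cluster $\Gamma$. For this cluster, choose $Z\in\mathcal Z_0(R_\Gamma)$ that satisfies (5) for $X$.

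Let $\theta=1-7k\delta$. Set $x_{cjt}=\theta$ whenever $j\in A_c\setminus X$ is assigned to a copy of $t$, and set all other $x$-variables to zero. Together with the points $y^c$, this is feasible for $\mathrm{RM}(\Gamma,Z)$. The blocks $B_c$ computed from that model therefore have total profit at least $\theta\sum_{c\in\Gamma}p(A_c\setminus X)$. They avoid $Z$, so at most $q\eta$ of this profit lies in $X$.

There are at most $q$ clusters. Two blocks from different clusters have distinct, nonadjacent scales, so they share a profit of at most $\eta$. Using (6), we obtain
$$\begin{aligned}p\Big(X\cup\bigcup_cS(B_c)\Big)&\ge p(X)+\theta\,p(A\setminus X)-2q^2\eta\\&\ge\theta\,p(X\cup A)-2q^2\eta\ \ge\ z^*-8k\delta-3q^2\eta .\end{aligned}$$
Here $3q^2\eta=\delta$.

Replace each region $c$ by $Q_c\oplus_{\ell_c}B_c$. This pattern has breadth at most $a_c^*$ and length at most $b^*_c+(C+3)s_c$. By Proposition 4, the result fits in the plate, and its plan has at most $3r^k\le q$ leaves. Each block used therefore has value at most $z^*\le1$ and belongs to $\mathcal B$. □

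The approximation property of the basic blocks extends to all of $\mathcal B$.

**Proposition 8** *Given $S\subseteq N$ with $p(S)\le q$, one can efficiently compute a list $\mathcal Z(S)$ of tame size that contains a set satisfying (5) for every union $X$ of at most $q$ members of $\mathcal B$.*

*Proof* Again, it suffices to handle one block with error $\eta$. Basic blocks were treated in Proposition 6. For an LP block $B$ with $p(S\cap S(B))\le\eta$, the empty set suffices. For every other LP block, list $S\cap S(B)$ itself. The scale $\sigma$ of such a block satisfies $p(S\cap R_\sigma)>\eta$. By (4), the number of these scales is tame, and each has a tame number of LP blocks. □

### 3.3 Assembling the blocks

Trying all realizations would take about $|\mathcal B|^q$ time. We avoid this by keeping only a few alternatives at each step, chosen so that one of them is good whichever items the rest of the solution uses.

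**Proposition 9** *Given sets $S_1,\dots,S_m\subseteq N$, each of profit at most $q$, one can select a tame number of indices with the following property. For every index $i$ and every union $X$ of at most $q$ members of $\mathcal B$, some selected index $i'\le i$ satisfies*
$$p(S_{i'}\cup X)\ge p(S_i\cup X)-(q+2)\eta.$$
*The selection takes $m$ times an efficient amount of time.*

*Proof* For each multiple $v$ of $\eta$ in $[0,q]$, run the following search, starting with $Z=\emptyset$. Select the first index $i'$ with $p(S_{i'}\setminus Z)\ge v$, and stop if there is none. Then, for each $Z'\in\mathcal Z(S_{i'})$, repeat this step with $Z\cup Z'$ in place of $Z$. End every branch after $q/\eta+1$ rounds. The depth is constant and the branching is tame, so a tame number of indices is selected.

Given $i$ and $X$, let $v$ be $p(S_i\setminus X)$ rounded down to a multiple of $\eta$. Follow the branch on which each $Z'$ satisfies (5) for $S_{i'}$ and $X$. On this branch we always have $Z\subseteq X$. Hence index $i$ qualifies in every round, and $i'\le i$. Furthermore,
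$$p(S_{i'}\setminus X)=p(S_{i'}\setminus Z)-p\big((S_{i'}\cap X)\setminus Z\big)\ge v-q\eta-p(Z'\setminus Z).$$
Since $p(X)\le q$, some round has $p(Z'\setminus Z)\le\eta$. The index selected in that round has the required property. □

**Proposition 10** *Suppose that a given plan with at most $q$ leaves has a realization of value $z$ that fits in the plate. Then a fitting realization of value at least $z-\delta$ can be found efficiently.*

*Proof* Let $q_v$ be the number of leaves below node $v$, and put $e=(q+2)\eta$. Working upwards, we compute a list $\mathcal L_v$ of realizations of the subtree at $v$ with the following property.

(∗) *For every realization $\pi$ of this subtree and every union $X$ of at most $q-q_v$ members of $\mathcal B$, some $\pi'\in\mathcal L_v$ is no wider and no higher than $\pi$ and satisfies*
$$p(S(\pi')\cup X)\ge p(S(\pi)\cup X)-(q_v-1)e .$$

At a leaf, list all members of $\mathcal B$ that may be placed there.

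Let $v$ be an inner node of level $\ell$ with children $v_1$ and $v_2$. For each $\pi_1\in\mathcal L_{v_1}$, take the members of $\mathcal L_{v_2}$ whose breadth is at most that of $\pi_1$. Sort them by nondecreasing length and apply Proposition 9 to their item sets. For each selected $\pi_2$, add $\pi_1\oplus_\ell\pi_2$ to $\mathcal L_v$. Then repeat the procedure with the roles of the children exchanged.

To prove (∗), let $\pi=\pi_1\oplus_\ell\pi_2$ and $X$ be given. We make three replacements.

1. Apply (∗) at $v_1$ with the set $X\cup S(\pi_2)$, which is a union of at most $q-q_{v_1}$ blocks. This replaces $\pi_1$ by some $\pi_1'\in\mathcal L_{v_1}$.
2. Apply (∗) at $v_2$ with the set $X\cup S(\pi_1')$. This replaces $\pi_2$ by some $\pi_2'\in\mathcal L_{v_2}$.
3. By the symmetry of the construction, we may assume that the breadth of $\pi'_2$ is at most that of $\pi'_1$. Apply the guarantee of Proposition 9 to the sorted list formed for $\pi_1'$, with the set $X\cup S(\pi_1')$. This gives a selected $\pi_2''$ that is no longer than $\pi_2'$ and no broader than $\pi_1'$.

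The pattern $\pi_1'\oplus_\ell\pi_2''$ belongs to $\mathcal L_v$, and neither its length nor its breadth exceeds that of $\pi$. The total loss is at most
$$(q_{v_1}-1)e+(q_{v_2}-1)e+e=(q_v-1)e.$$
This proves (∗). At the root, take $X=\emptyset$. Since $(q-1)e\le\delta$, the best fitting member of the root list has the required value.

Finally, let $\Lambda\ge1$ be the tame bound on the number of indices selected in Proposition 9. Then
$$|\mathcal L_v|\le\Lambda\big(|\mathcal L_{v_1}|+|\mathcal L_{v_2}|\big).$$
Because the two list sizes are added, every list has at most $(2\Lambda)^q|\mathcal B|$ members. The factor $(2\Lambda)^q$ is tame, so the computation is efficient. □

We can now prove the main result.

**Theorem 11** *There are a computable function $f$ and a deterministic algorithm that, given $k$, $\varepsilon$ and an instance of the $k$-2DK with $n$ items, finds a solution of profit at least $(1-\varepsilon)z^*$ in time $f(k,\varepsilon)(n+L)^{O(1)}$. The same holds if items may be rotated by $90^\circ$.*

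*Proof* Let $p_{\max}$ be the largest profit, so that $p_{\max}\le z^*\le np_{\max}$. For each $i=0,\dots,\lceil\log n\rceil$, do the following.

1. Divide all profits by $2^ip_{\max}$.
2. Discard the items of profit below $\delta/n$, and round the other profits down to powers of $1+\delta$. We retain $n$ as an upper bound on the number of items.
3. Compute $\mathcal B$, and run the algorithm of Proposition 10 on each of the constantly many plans with at most $q$ leaves.

Return the fitting pattern of largest original value, with repeated items deleted. The total time is efficient, and hence at most $f(k,\varepsilon)(n+L)^{O(1)}$.

For some $i$, the scaled optimal value lies in $(1/2,1]$. Step 2 then loses at most $2\delta$ and establishes (2). By Propositions 7 and 10, the total loss is at most
$$2\delta+(8k+1)\delta+\delta\le12k\delta\le\varepsilon/2,$$
which is at most $\varepsilon$ times the scaled optimal value.

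With rotations, form the single-item blocks, stacks and classes separately for the two orientations. Say that an item fits in a slot or cell if one of its orientations does. The bound $K$ and the right-hand side of (4) double. Each class still consists of distinct items, so the exchange argument in Proposition 7 is unchanged. Each region now receives two stacks. This requires at most $4r^k=q$ leaves and an additional length of at most $(C+4)s_c$, which Proposition 4 allows. All other steps are the same. □

Since the exponent does not depend on $k$, the theorem also has a consequence for unstaged cutting.

**Corollary 12** *With or without rotations, one can decide in time $f'(t)(n+L)^{O(1)}$, for a computable $f'$, whether at least $t$ items can be obtained by guillotine cuts in any number of stages.*

*Proof* Take $k=2t$. By induction, a guillotine arrangement of $u\le t$ items can be written as a $2u$-pattern. Indeed, the two parts of a cut that separates its items are $(2u-2)$-patterns, and one of the levels $2u-1$ and $2u$ has the axis needed to join them.

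Apply Theorem 11 with unit profits and $\varepsilon=1/(t+1)$. If $t$ items can be cut, the algorithm returns at least $t^2/(t+1)>t-1$ items. Otherwise, it returns fewer than $t$. □

The first example below shows that none of the three models compared in [12] has the guarantee of Theorem 5.

**Example 1** Let $k=2$, $W=1$ and $H=M\ge2$. Take two items of unit width and unit profit, with heights $M$ and 1. Then $z^*=1$. The height patterns of SM ignore demands, so we may give weight $1-1/M$ to the height pattern $(1,0)$ and weight $1/M$ to $(0,M)$. This supports a fraction $1-1/M$ of the first item and all of the second. Hence
$$z_{\rm LP}^{\rm ML}\ge z_{\rm LP}^{\rm PM}\ge z_{\rm LP}^{\rm SM}\ge2-1/M.$$

The second example is the standard reduction for two knapsacks (see [7]). It shows that, for any fixed $k\ge2$, the function $f$ in Theorem 11 cannot be polynomial in $1/\varepsilon$ unless P = NP.

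**Example 2** Let $a_1,\dots,a_n\le W$ be positive integers with sum $2W$, and let $H=2$. Give item $j$ width $a_j$, unit height and unit profit. Then $z^*=n$ exactly when the integers can be split into two parts of equal sum. An approximation with $\varepsilon=1/(n+1)$ therefore decides the partition problem.

## 4 Conclusion

For any fixed number of stages, the optimal value of the two-dimensional knapsack problem can be approached arbitrarily closely by an LP-relaxation of polynomial size, and by an algorithm whose exponent is an absolute constant. Both results rest on the strip packing model. After a constant number of long pieces have been separated, this model is nearly exact on the remaining regions, even when restricted to simple columns.

The results have three limitations. The function $f$ is very large, so the scheme settles a complexity question and is not intended for computation. The parameter $n$ counts all copies of all items, as in the level packing model, so our bounds are not polynomial in a binary encoding of the demands. Finally, $f$ depends on $k$, and we do not obtain an EPTAS for unlimited stages. That would need a further idea, because a constant number of stages can lose almost half of the profit [14].
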